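\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{eg}{Example}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ang}[1]{\left\langle#1\right\rangle}
\newcommand{\es}{\varnothing}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\ap}{{\cdot}}

\begin{document}

\title{A Local Argumentation Semantics for Well-Ordered Prioritised Default Theories, and its Limits under Partial Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We represent Brewka's prioritised default logic (PDL), with closed normal defaults and consistent facts, in ASPIC$^+$ by giving each argument an ordinal depth and preferring shallower arguments. Comparing two arguments requires only those arguments and the priorities among their defaults. For every well-ordered theory, of any cardinality, the defeat graph has exactly one complete extension. It is stable, and its conclusions form the PDL extension. This corrects and strengthens the representation theorem of Young, Modgil and Rodrigues. We then determine exactly which partial orders admit a local preference that captures PDL under stable semantics. We do so for all well-founded orders when the preference must ignore facts and strict steps, and for finite theories when it must be context independent. Finally, we exhibit a countable theory with two priority levels that no countable argumentation framework represents under stable or complete semantics.
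\end{abstract}

\tableofcontents

\section{Introduction}

Dung's theory of argumentation \cite{Dung95} explains a non-monotonic inference as the outcome of a contest between arguments. To give a logic an \emph{argumentation semantics} is to define arguments and defeats so that the accepted arguments conclude exactly what the logic infers. When the logic has priorities, one must also say when one argument is preferred to another. If agents are to use the semantics in a dialogue, this preference should be \emph{local}, so that they can compare two arguments without first pooling everything they know.

Brewka's prioritised default logic (PDL) \cite{Brewka94} builds an extension by repeatedly applying the best default that is currently applicable. Young, Modgil and Rodrigues \cite{YMR15} proposed an argumentation semantics for it in ASPIC$^+$ \cite{MP13}. Their representation theorem states that, for finitely many totally ordered defaults, the unique stable extension concludes the PDL extension. Their preference is computed from the whole theory, and they left open whether it is reasonable in the sense of ASPIC$^+$. The sequel \cite{YMR16} keeps this preference for total orders, and addresses grounded semantics, rationality and finite partial orders.

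Liao et al.\ \cite{Liao} studied the same greedy procedure for finite, totally ordered rules between literals. Pardo and Stra{\ss}er \cite{PS} addressed problems in those translations and treated modular orders. Chen, Pardo, van der Torre and Yu \cite{Chen,Pardo25} approximated PDL by variants of weakest link. They also proved an impossibility theorem for PDL over modular orders under Dung's axioms \cite{Dung16}, one of which is the locality requirement called \emph{context independence}.

In this note we give a local preference that captures PDL for all well-ordered theories, and we find how far locality extends. Throughout, defaults are closed and normal, the facts are consistent, and there is no infinite chain of increasing priorities. For infinite theories Brewka's construction is continued transfinitely. Our results are as follows.
\begin{enumerate}
\item For totally ordered theories of any cardinality, one context independent preference makes the grounded, complete, preferred and stable semantics all yield the PDL extension (Theorem \ref{thm:rep}). For every partial order it is reasonable, with strict continuations defined inductively, and the rationality postulates hold (Theorem \ref{thm:rat}).
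\item The same preference captures PDL under stable and preferred semantics whenever incomparable defaults are always maximal. For every other priority order there are defaults on which all preferences that ignore facts and strict steps fail under stable semantics (Theorem \ref{thm:skel}).
\item On finite theories, a context independent preference can capture PDL under stable semantics exactly when any two incomparable defaults have, between them, at most one superior (Theorem \ref{thm:ci}).
\item Some countable theory with two priority levels is represented by no countable argumentation framework, local or not, under stable or complete semantics (Theorem \ref{thm:countable}).
\end{enumerate}

Section \ref{sec:back} fixes the definitions. Section \ref{sec:sp} shows that the representation theorem of \cite{YMR15} fails as stated. Section \ref{sec:rep} defines our preference and proves the representation theorem, and Section \ref{sec:rat} establishes rationality. Section \ref{sec:partial} treats partial orders, and Section \ref{sec:conc} concludes. Appendix \ref{app} proves two lemmas about the preference.

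\section{Background}\label{sec:back}

We work in ZFC, with the sentences of a first order language that has as many propositional atoms as our examples need. Deductive closure is $Th$ and material implication is $\supset$. Sums and powers of ordinals are ordinal sums and powers, and $\max\es=0$. Recall that a finite sum of ordinals below $\omega^\alpha$ is below $\omega^\alpha$. Hence
\begin{equation}\label{eq:absorb}
\beta<\alpha\ \text{ and }\ \delta<\gamma+\omega^\alpha\quad\text{imply}\quad\delta+\omega^\beta<\gamma+\omega^\alpha ,
\end{equation}
because $\delta\leq\gamma+\varepsilon$ for some $\varepsilon<\omega^\alpha$.

\subsection{Abstract Argumentation}

An \emph{argumentation framework} is a set $\alg$ of arguments with a binary relation of defeat. A set $S\subseteq\alg$ is \emph{conflict-free} iff no member defeats a member. It \emph{defends} $A$ iff every defeater of $A$ is defeated by a member of $S$. A conflict-free set is \emph{admissible} iff it defends its members, \emph{complete} iff it consists of exactly the arguments it defends, and \emph{stable} iff it defeats every argument outside it. The least complete extension is \emph{grounded}, and the maximal ones are \emph{preferred}. Every stable extension is preferred, and every admissible set is contained in a preferred extension \cite{Dung95}.

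\subsection{Prioritised Default Logic}

We write the normal default $d=\frac{\theta:\phi}{\phi}$ as $(\theta\Rightarrow\phi)$, with $Ante(d)=\theta$ and $Cons(d)=\phi$. It is \emph{undecided} in a set $E$ of sentences iff $\phi\notin E$ and $\neg\phi\notin E$. It is \emph{active} in $E$ iff it is undecided in $E$ and $\theta\in E$.

A \emph{prioritised default theory} (PDT) is a triple $\ang{D,W,<}$. Here $D$ is a set of defaults, $W$ is a consistent set of sentences, and $<$ is a strict partial order on $D$, where $d<e$ means that $e$ has the higher priority. We require $<$ to be \emph{well-founded}, by which we mean that there is no infinite chain $d_0<d_1<\cdots$. A PDT is \emph{finite} iff $D$ and $W$ are. It is \emph{well-ordered} iff $<$ is total.

A \emph{ranking} is an injection $\rho$ of $D$ into the ordinals such that $d<e$ implies $\rho(e)<\rho(d)$. Thus better defaults have smaller ranks. Rankings exist because every well-founded relation extends to a well-order. Given $\rho$, put
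\[
E_0:=Th(W),\qquad E_{\alpha+1}:=Th\left(E_\alpha\cup\set{Cons(d_\alpha)}\right),
\]
where $d_\alpha$ is the default of least rank that is active in $E_\alpha$, and take unions at limit ordinals. No default is applied twice, so there is a first stage $\tau$ at which none is active. The sets $E(\rho):=E_\tau$ are the \emph{PDL extensions}. By compactness, every $E_\alpha$ is consistent and
\begin{equation}\label{eq:stage}
E_\alpha=Th\left(W\cup\set{Cons(d_\beta)\mid\beta<\alpha}\right).
\end{equation}
A well-ordered PDT has one PDL extension. For finite $D$ this is the definition of \cite{Brewka94,YMR15}. In using well-orders for infinite $D$ we follow Brewka and Eiter \cite{BE}, who do so for a different construction.

\subsection{The ASPIC\texorpdfstring{$^+$}{+} Instantiation}

We keep the instantiation of \cite{YMR15}, and take all classically valid inferences as the strict rules. The \emph{arguments} of a PDT are the finite objects generated as follows.
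\begin{enumerate}
\item For $\theta\in W$, $[\theta]$ is an argument with conclusion $\theta$.
\item If the conclusions of $A_1,\ldots,A_n$ entail $\phi$, where $n\geq0$, then $[A_1,\ldots,A_n\to\phi]$ is an argument with conclusion $\phi$.
\item If $d\in D$ and $B$ concludes $Ante(d)$, then $B\ap d$ is an argument with conclusion $Cons(d)$.
\end{enumerate}
The \emph{subarguments} of $A$ are the arguments that occur in its construction, including $A$. We write $Conc(A)$, $Prem(A)$ and $DR(A)$ for its conclusion, its set of facts and its set of defaults, and extend this notation to sets of arguments. An argument is \emph{strict} iff it has no defaults. For $R\subseteq D$ let $Args(R):=\set{A\mid DR(A)\subseteq R}$.

An argument $A$ \emph{attacks} $C$ \emph{on} a subargument $B\ap d$ of $C$ iff one of $Conc(A)$ and $Cons(d)$ is the negation of the other. A \emph{preference} is a binary relation $\prec$ on arguments, where $A\prec B$ means that $A$ is strictly worse than $B$. Then $A$ \emph{defeats} $C$ iff it attacks $C$ on some $B\ap d$ with $A\not\prec B\ap d$. This defines the \emph{defeat graph}. The preference is \emph{exact} for the PDT iff the sets $Conc(S)$, for $S$ stable, are precisely the PDL extensions.

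\begin{lem}\label{lem:basic}
The following hold under any preference.
\begin{enumerate}
\item Every argument outside $Args(R)$ has a subargument $B\ap d$ with $B\in Args(R)$ and $d\notin R$. If $Args(R)$ defeats all such $B\ap d$ and has a consistent set of conclusions, then it is stable.
\item Let $S$ be stable and let $E=Conc(S)$ be consistent. Then every default in $DR(S)$ has its consequent in $E$. If every default of $B$ has its consequent in $E$ but $Cons(d)\notin E$, then some $A\in S$ attacks $B\ap d$ on $B\ap d$ itself, with $A\not\prec B\ap d$.
\end{enumerate}
\end{lem}
\begin{proof}
For 1, take a minimal subargument outside $Args(R)$. A defeater of a subargument defeats the whole argument. If the conclusions of $Args(R)$ are consistent, then it contains no attack, because it is closed under subarguments.

For 2, if a subargument of a member of $S$ were outside $S$, then $S$ would defeat it and hence that member. So $S$ is closed under subarguments, which gives the first claim. Since $B\ap d\notin S$, some member of $S$ defeats $B\ap d$. As $E$ is consistent, the attack is not on a subargument of $B$.
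\end{proof}

\section{The Structure Preference Order Revisited}\label{sec:sp}

\subsection{Overview of the Problem}

The \emph{structure preference order} $<_{SP}$ of \cite[Section 4.2]{YMR15} and \cite[Section 3.2]{YMR16} lists the defaults from best to worst. At each step it takes the unlisted default of highest priority whose antecedent has an argument using only listed defaults. Arguments are compared by
\[
A\prec_{SP}B\iff(\exists x\in DR(A)-DR(B))\,(\forall y\in DR(B)-DR(A))\ x<_{SP}y .
\]
The list includes defaults that PDL blocks. Their consequents can make an antecedent available too early.

\begin{eg}\label{eg:sp}
Let $W=\es$ and take, in decreasing order of priority,
\begin{gather*}
r_0=(\top\Rightarrow a),\qquad r_1=(\top\Rightarrow\neg a\wedge b),\qquad r_2=(b\Rightarrow c),\\
r_3=(\top\Rightarrow(b\supset\neg c)),\qquad r_4=(\top\Rightarrow b).
\end{gather*}
PDL applies $r_0,r_3,r_4$ and obtains $E=Th(\set{a,b,\neg c})$. Since $r_1$ supplies an argument for $b$, the order $<_{SP}$ equals the original priority.

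Suppose that a stable extension $S$ concludes $E$, and let $C:=([\to\top]\ap r_4)\ap r_2$. By Lemma \ref{lem:basic}, some $A\in Args(\set{r_0,r_3,r_4})$ concludes $\neg c$ and satisfies $A\not\prec_{SP}C$. Such an $A$ must use both $r_3$ and $r_4$. Hence $DR(C)-DR(A)=\set{r_2}$ and $r_3\in DR(A)-DR(C)$. As $r_3<_{SP}r_2$, we get $A\prec_{SP}C$, a contradiction. So $\prec_{SP}$ is not exact.
\end{eg}

\subsection{Failure of Set-Based Preferences}

One might try another way of comparing $DR(A)$ with $DR(B)$. This cannot succeed unless the comparison depends on the facts.

\begin{lem}\label{lem:sets}
There are three totally ordered defaults for which no relation $\triangleleft$ on sets of defaults makes the preference $DR(A)\triangleleft DR(B)$ exact for all $W$.
\end{lem}
\begin{proof}
Take $r_1=(b\Rightarrow c)$, $r_2=(g\Rightarrow e)$ and $r_3=(\top\Rightarrow b)$ in decreasing order of priority. Let $\chi=\neg(b\wedge c\wedge e)$, $W_1=\set{\chi,g}$ and $W_2=\set{\chi,b\supset g}$. Over $W_1$, PDL applies $r_2,r_3$ and obtains $E=Th(\set{b,e,g,\neg c})$. Over $W_2$, it applies $r_3,r_1$ and infers $c$.

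Suppose that the preference is exact over $W_1$. There are arguments $B\ap r_1$ with $DR(B)=\set{r_3}$ and with $DR(B)=\set{r_2,r_3}$. Every argument for $\neg c$ in $Args(\set{r_2,r_3})$ uses both defaults. So by Lemma \ref{lem:basic}(2), neither $\set{r_2,r_3}\triangleleft\set{r_1,r_3}$ nor $\set{r_2,r_3}\triangleleft\set{r_1,r_2,r_3}$.

Over $W_2$, the set $Args(\set{r_2,r_3})$ also concludes $E$. Its arguments for $b$ all use $r_3$, and its arguments for $\neg c$ use both defaults. It is therefore stable by Lemma \ref{lem:basic}(1), although $E$ is not the PDL extension.
\end{proof}

\subsection{Summary}

The structure preference order does not represent PDL, even for finite total orders. A replacement that ignores the facts must look at more than the set of defaults that an argument uses.

\section{From Ordinal Depth to Prioritised Default Logic}\label{sec:rep}

\subsection{Preferences and Defeats}

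We measure how long PDL takes to complete an argument. A default must wait for all the stronger defaults that can be applied, however many there are. We therefore give it a weight that no finite sum of their weights reaches.

\begin{defn}
The \emph{depth} of an argument under a ranking $\rho$ is given by
\begin{gather*}
|[\theta]|_\rho:=0,\qquad|[A_1,\ldots,A_n\to\phi]|_\rho:=\max_i|A_i|_\rho,\\
|B\ap d|_\rho:=|B|_\rho+\omega^{\rho(d)}.
\end{gather*}
The \emph{depth preference} is
\[
A\prec B\iff|A|_\rho>|B|_\rho\text{ for every ranking }\rho .
\]
We write $G$ for its defeat graph, and $G_\rho$ for the defeat graph of the preference $|A|_\rho>|B|_\rho$.
\end{defn}

The depth preference is a strict partial order, and every defeat of $G_\rho$ is a defeat of $G$. An argument is at least as deep as each of its subarguments.

Depths can be computed with finite lists. Ordinal addition absorbs earlier, smaller terms, so the Cantor normal form of a depth lists some defaults of the argument, weakest first. Applying $d$ deletes the entries stronger than $d$ and then appends $d$. Lists are compared lexicographically by rank, with a proper prefix counting as shallower. The first entry is the usual weakest link.

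\begin{eg}
(Example \ref{eg:sp} continued) Let $\rho(r_i)=i$. The argument $C$ for $c$ has depth $\omega^4+\omega^2$. The direct argument for $\neg c$ from $r_3$ and $r_4$ has depth $\max(\omega^3,\omega^4)=\omega^4$. It defeats $C$, as PDL requires.
\end{eg}

We use two notions of locality. The second is Dung's \cite{Dung16}, stated here for preferences.

\begin{defn}
The \emph{skeleton} of an argument records its defaults and their nesting:
\begin{gather*}
sk([\theta]):=\es,\qquad sk([A_1,\ldots,A_n\to\phi]):=\textstyle\bigcup_i sk(A_i),\\
sk(B\ap d):=\set{(d,sk(B))}.
\end{gather*}
A \emph{skeletal} preference for $\ang{D,<}$ compares arguments by a relation on their skeletons that is the same for every $W$. This relation may depend on $\ang{D,<}$ in any way.

An assignment of preferences to a class of PDTs is \emph{context independent} iff two theories agree on whether $A\prec B$ whenever $A$ and $B$ are arguments of both and their priorities agree on $DR(A)\cup DR(B)$.
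\end{defn}

The weakest link, last link and disjoint elitist preferences discussed in \cite{YMR15} are local in both senses.

\begin{lem}\label{lem:local}
In any PDT:
\begin{enumerate}
\item Whether $|A|_\rho\leq|B|_\rho$ depends on $\rho$ only through the way it orders $DR(A)\cup DR(B)$.
\item Every total order that extends $<$ on a finite subset of $D$ is induced by a ranking.
\end{enumerate}
The depth preference is skeletal and context independent.
\end{lem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

In particular, a well-ordered PDT has $G=G_\rho$ for each of its rankings.

\subsection{Correspondence of Inferences}

Fix a PDT and a ranking $\rho$, and write $|A|$ for $|A|_\rho$. Let $E_\alpha$, $d_\alpha$ and $\tau$ be as in the construction of $E:=E(\rho)$. Put
\[
R_\rho:=\set{d\in D\mid Ante(d)\in E,\ Cons(d)\in E},\qquad S_\rho:=Args(R_\rho).
\]
The members of $R_\rho$ are the non-blocked defaults of \cite{YMR15}. They include every $d_\alpha$.

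\begin{lem}\label{lem:conc}
$Conc(S_\rho)=E$. In particular, $S_\rho$ contains no attack.
\end{lem}
\begin{proof}
Induction on arguments gives $Conc(S_\rho)\subseteq E$. Conversely, $Conc(S_\rho)$ contains $W$ and is deductively closed. If it includes $E_\alpha$, then it contains $Ante(d_\alpha)$ and hence $Cons(d_\alpha)$. So it includes every $E_\alpha$, by induction.
\end{proof}

\subsubsection{Depth and the Order of Application}

For $\alpha<\tau$ let $t_\alpha$ be the least depth of an argument $B\ap d_\alpha$ with $B\in S_\rho$. Call a member of $S_\rho$ \emph{$\alpha$-early} iff its depth is $0$ or is $t_\beta$ for some $\beta<\alpha$. By Equation \ref{eq:stage}, compactness and one strict step,
\begin{equation}\label{eq:early}
\text{every sentence in $E_\alpha$ has an $\alpha$-early argument}\qquad(\alpha\leq\tau).
\end{equation}

The next lemma says that PDL applies defaults in order of depth. Its proof follows the pattern of Knuth's generalisation of Dijkstra's shortest path algorithm \cite{Knuth}. The ordinal weights are what make a choice by priority agree with a choice by total cost.

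\begin{lem}\label{lem:order}
Let $\alpha<\tau$, let $d\in D$ be undecided in $E_\alpha$, and let $B\in S_\rho$ conclude $Ante(d)$. Then $t_\alpha\leq|B\ap d|$, and the inequality is strict if $d\neq d_\alpha$.
\end{lem}
\begin{proof}
We use induction on $\alpha$ and, for fixed $\alpha$, on the construction of $B$, for all $d$ at once. If $d=d_\alpha$, the claim holds by the definition of $t_\alpha$. So let $d\neq d_\alpha$.

\emph{1. The case $Ante(d)\in E_\alpha$.} Here $d$ is active in $E_\alpha$, so $\rho(d_\alpha)<\rho(d)$. For $\beta<\alpha$, the default $d$ is undecided in $E_\beta$, and $d\neq d_\beta$ because $Cons(d_\beta)\in E_\alpha$. The induction on $\alpha$ gives $t_\beta<|B\ap d|$. Also $0<|B\ap d|$. By (\ref{eq:early}), some $A\in S_\rho$ concludes $Ante(d_\alpha)$ and has $|A|<|B|+\omega^{\rho(d)}$. Now (\ref{eq:absorb}) gives
\[
t_\alpha\leq|A|+\omega^{\rho(d_\alpha)}<|B|+\omega^{\rho(d)}=|B\ap d| .
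\]

\emph{2. The case $Ante(d)\notin E_\alpha$.} The set $E_\alpha$ contains $W$ and is deductively closed, so $B$ has a subargument $B'\ap e$ with $Cons(e)\notin E_\alpha$. Since $e\in R_\rho$ and $E$ is consistent, $\neg Cons(e)\notin E_\alpha$. Thus $e$ is undecided in $E_\alpha$, and $B'\in S_\rho$ is a proper subargument of $B$. The induction on $B$ gives
\[
t_\alpha\leq|B'\ap e|\leq|B|<|B\ap d| .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:reply}
Every $C\notin S_\rho$ is defeated in $G_\rho$ by a $\tau$-early argument $A$ with $|A|<|C|$.
\end{lem}
\begin{proof}
Take a subargument $B\ap d$ of $C$ with $B\in S_\rho$ and $d\notin R_\rho$. Then $Ante(d)\in E$ and $Cons(d)\notin E$. No default is active in $E$, so $\neg Cons(d)\in E$. Let $\alpha\leq\tau$ be least with $\neg Cons(d)\in E_\alpha$. For each $\beta<\alpha$, the default $d$ is undecided in $E_\beta$ and differs from $d_\beta$. So $t_\beta<|B\ap d|$ by Lemma \ref{lem:order}. By (\ref{eq:early}) there is an $\alpha$-early argument $A$ for $\neg Cons(d)$. It satisfies $|A|<|B\ap d|\leq|C|$, and so defeats $C$.
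\end{proof}

\subsubsection{The Representation Theorem}

\begin{thm}\label{thm:rep}
For every PDT and every ranking $\rho$, the set $S_\rho$ is the only complete extension of $G_\rho$. It is stable, and $Conc(S_\rho)=E(\rho)$.

Consequently, for a well-ordered PDT of any cardinality, the grounded, complete, preferred and stable semantics under the depth preference all give one and the same extension, and its conclusions form the PDL extension.
\end{thm}
\begin{proof}
By Lemmas \ref{lem:conc} and \ref{lem:reply}, $S_\rho$ is stable and concludes $E(\rho)$.

Let $S$ be any complete extension of $G_\rho$. Suppose that $S_\rho\not\subseteq S$, and choose $A\in S_\rho-S$ of least depth. If $C$ defeats $A$, then $|C|\leq|A|$ and $C\notin S_\rho$. By Lemma \ref{lem:reply}, some $A'\in S_\rho$ with $|A'|<|C|\leq|A|$ defeats $C$. The choice of $A$ gives $A'\in S$. So $S$ defends $A$, and $A\in S$, a contradiction.

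Therefore $S_\rho\subseteq S$. Since $S$ is conflict-free and $S_\rho$ defeats everything outside itself, $S=S_\rho$. For a well-ordered PDT we have $G=G_\rho$, which gives the second statement.
\end{proof}

The proof also gives a strategy for disputes in $G_\rho$. The proponent of $\theta\in E$ opens with a $\tau$-early argument and answers each defeater by Lemma \ref{lem:reply}. Her depths strictly decrease, so every line of dispute is finite, even for infinite $D$. For finite $D$ she replies at most $|D|$ times in each line.

\subsection{Summary}

For well-ordered theories, a local preference represents PDL under all four Dung semantics. Neither finiteness nor a global reordering of the defaults is needed.

\section{On the Normative Rationality of the Depth Preference}\label{sec:rat}

A \emph{strict continuation} of a finite set $X$ of arguments is an argument built from all the members of $X$, and possibly from facts, by strict steps alone. A preference is \emph{reasonable} \cite{MP13} iff:
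\begin{itemize}
\item[(R1)] $B\prec A$ whenever $A$ is strict and $B$ is not.
\item[(R2)] $A\not\prec B$ whenever $A$ is strict.
\item[(R3)] Replacing $A$ by a strict continuation of $\set{A}$ preserves both $A\not\prec B$ and $B\not\prec A$.
\item[(R4)] Every finite non-empty $X$ has a member $A$ such that $C\not\prec A$ for all strict continuations $C$ of $X-\set{A}$.
\end{itemize}
This is the inductive notion of strict continuation, as in \cite{MP18}. The notion in \cite{MP13,YMR15} constrains only the sets of rules and premises, and so allows the defaults to be rearranged. We do not claim reasonableness for that wider notion. The rationality postulates of \cite{CA} are proved directly in part 2 below.

\begin{thm}\label{thm:rat}
For every PDT:
\begin{enumerate}
\item The depth preference is reasonable.
\item Every complete extension $S$ of $G$ is closed under subarguments, and $Conc(S)$ contains $W$, is deductively closed and is consistent.
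\item Every $S_\rho$ is stable in $G$.
\end{enumerate}
\end{thm}
\begin{proof}
1. Under each ranking, the strict arguments are exactly those of depth $0$. This gives (R1) and (R2). A strict continuation of $X$ has depth $\max_{A\in X}|A|_\rho$, which gives (R3). For (R4), fix one ranking and choose a deepest member of $X$.

2. A defeater of a subargument of $A$ defeats $A$, so $S$ is closed under subarguments. Facts have no defeaters, and a defeater of $[A_1,\ldots,A_n\to\phi]$ defeats some $A_i$. So $S$ contains the facts and is closed under strict steps.

Suppose that $Conc(S)$ is inconsistent. Each of its members follows from $W$ and the conclusions of arguments of the form $B\ap d$ in $S$. So there are $A_1,\ldots,A_n\in S$ of this form, with $n\geq1$, whose conclusions are jointly inconsistent with $W$. Fix a ranking, and let $A_n$ be a deepest one. Some strict continuation $C\in S$ of $\set{A_1,\ldots,A_{n-1}}$ concludes $\neg Conc(A_n)$. It is no deeper than $A_n$, so it defeats $A_n$. This contradicts conflict-freeness.

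3. The set $S_\rho$ contains no attack, it is stable in $G_\rho$, and every defeat of $G_\rho$ is a defeat of $G$.
\end{proof}

\section{On Partially Ordered Priorities}\label{sec:partial}

By Theorem \ref{thm:rat}(3), the depth preference never loses a PDL extension. We now ask when it, or any other local preference, produces exactly the PDL extensions. The positive results rest on moving a defeat from one ranking to another.

\begin{lem}\label{lem:transfer}
Let $D$ be the disjoint union of $Q$ and $L$, where $L$ is a chain whose members lie below all members of $Q$. Let $\sigma$ and $\rho$ be rankings, and let $d\notin DR(A)$. Suppose that either $d\in L$, or $\rho(e)<\rho(d)$ for all $e\in Q\cap DR(A)$. Then $|A|_\sigma\leq|B\ap d|_\sigma$ implies $|A|_\rho<|B\ap d|_\rho$.
\end{lem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

For the negative results we place defaults at the elements of a given poset. An \emph{inert} default is one of the form $(\bot\Rightarrow q)$, where $q$ is an atom used nowhere else. PDL never applies it, and it cannot be applied to an argument with a consistent conclusion.

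\subsection{Skeletal Preferences}

Call a poset \emph{almost total} iff any two distinct incomparable elements are both maximal. Equivalently, it is a chain lying below an antichain. This includes total orders, and also the empty order of unprioritised default logic.

\begin{thm}\label{thm:skel}
For a well-founded poset $P$ of any cardinality, the following are equivalent.
\begin{enumerate}
\item $P$ is almost total.
\item The depth preference is exact for every PDT with $\ang{D,<}\cong P$.
\item Every $\ang{D,<}\cong P$ has a skeletal preference that is exact for all consistent $W$.
\end{enumerate}
When these hold, the preferred and the stable extensions of $G$ are both exactly the sets $S_\rho$.
\end{thm}
\begin{proof}
\emph{1 implies 2 and the last statement.} Let $Q$ be the set of maximal defaults and let $L=D-Q$. Let $S$ be a preferred extension of $G$. Choose a ranking $\rho$ that lists $Q\cap DR(S)$ first, then the rest of $Q$, and then $L$.

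Suppose that $A\in S$ defeats an argument in $G$ by an attack on $B\ap d$. Then $|A|_\sigma\leq|B\ap d|_\sigma$ for some ranking $\sigma$. Moreover $d\notin DR(S)$, by Theorem \ref{thm:rat}(2). So Lemma \ref{lem:transfer} applies, and the defeat also holds in $G_\rho$. Since every defeat of $G_\rho$ is a defeat of $G$, it follows that $S$ is admissible in $G_\rho$.

Hence $S$ lies in a complete extension of $G_\rho$, and $S\subseteq S_\rho$ by Theorem \ref{thm:rep}. As $S_\rho$ is stable in $G$ and $S$ is preferred, $S=S_\rho$. Conversely, every $S_\rho$ is stable in $G$, and every stable extension is preferred.

\emph{2 implies 3.} The depth preference is skeletal.

\emph{3 implies 1.} Suppose that $P$ is not almost total. Then it has distinct elements $x,y,z$ with $x,y$ incomparable and $x<z$. Place the defaults
\[
x=(\top\Rightarrow a),\qquad y=(\top\Rightarrow b),\qquad z=(c\Rightarrow\neg(a\wedge b))
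\]
at these elements, and inert defaults at all others. Let
\[
W_x=\set{a\supset c},\quad W_y=\set{b\supset c},\quad W=W_x\cup W_y,\quad E=Th(\set{a,b,c}).
\]
By Lemma \ref{lem:local}(2), $x$ and $y$ can be ranked either way. Ranking $y$ before $x$ shows that $E$ is a PDL extension over $W_x$. Ranking $x$ before $y$ shows the same over $W_y$. Over $W$ it is not a PDL extension. Indeed, whichever of $x,y$ is applied first makes $z$ active. If it is $x$, then $\rho(z)<\rho(x)<\rho(y)$. If it is $y$, then still $\rho(z)<\rho(x)$. In both cases $z$ is applied next.

Let a skeletal preference be exact over $W_x$ and $W_y$. We show that $S:=Args(\set{x,y})$, formed over $W$, is stable. This suffices because $Conc(S)=E$. By Lemma \ref{lem:basic}(1), we need only defeat each $B\ap z$ with $B\in S$.

Every $C\in S$ has a copy $C^\circ$ that uses no facts, has the same skeleton, and concludes a sentence equivalent to the conjunction of all $Cons(d)$ with $(d,s)\in sk(C)$ for some $s$. To build it, replace facts by $[\to\top]$, take conjunctions at strict steps, and replace $C'\ap d$ by $[(C')^\circ\to\top]\ap d$.

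Since $W$ does not entail $c$, the set $sk(B)$ contains a pair $(u,s)$ with $u\in\set{x,y}$. One strict step from $B^\circ$ and the fact in $W_u$ gives an argument $B'$ for $c$ over $W_u$, with $sk(B')=sk(B)$. Apply Lemma \ref{lem:basic}(2) over $W_u$. It gives $A\in Args(\set{x,y})$ that attacks $B'\ap z$ on itself, with $A\not\prec B'\ap z$. As $W_u\subseteq W$, we have $A\in S$. As the preference is skeletal, $A$ defeats $B\ap z$ over $W$.
\end{proof}

\subsection{Context Independent Preferences}

A context independent preference may inspect the facts and strict steps of the two arguments. This allows slightly more priority orders. Configuration (a) below is, for an order with two levels, essentially the example behind the impossibility theorem of \cite{Chen,Pardo25}. We add a second obstruction and show that there are no others.

\begin{thm}\label{thm:ci}
Let $\mathcal{K}$ be a class of finite posets closed under isomorphism. The finite PDTs with priority order in $\mathcal{K}$ have an exact context independent preference assignment iff every member of $\mathcal{K}$ satisfies
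\begin{equation}\label{eq:cond}
\left|\set{z\mid x<z\text{ or }y<z}\right|\leq1\quad\text{for all distinct incomparable }x,y .
\end{equation}
In that case the preferences can be chosen to be strict partial orders.
\end{thm}
\begin{proof}
\emph{1. Necessity.} Let $x,y$ violate (\ref{eq:cond}) in some $P\in\mathcal{K}$. After exchanging $x$ and $y$ if necessary, there are distinct $z,z'$ such that either
\begin{itemize}
\item[(a)] $x<z$ and $y<z'$, or
\item[(b)] $x<z$, $x<z'$ and $y$ is maximal.
\end{itemize}
Define a theory $T$ with no facts by placing $x=(\top\Rightarrow a)$ and $y=(\top\Rightarrow b)$, together with
\begin{align*}
z&=(a\Rightarrow\neg b),&z'&=(b\Rightarrow\neg a)&&\text{in case (a)},\\
z&=(b\Rightarrow\neg a),&z'&=(\top\Rightarrow\neg b)&&\text{in case (b)},
\end{align*}
and inert defaults elsewhere. Let $T_z$ result from making $z'$ inert, and $T_{z'}$ from making $z$ inert. Put $E=Th(\set{a,b})$. We claim that $E$ is a PDL extension of $T_z$ and of $T_{z'}$, but not of $T$.

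In case (a), rank $y$ before $x$ for $T_z$, and $x$ before $y$ for $T_{z'}$. If $T$ applies $x$ first, then $\rho(z)<\rho(x)<\rho(y)$, so it applies $z$ next. Symmetrically, if it applies $y$ first, then it applies $z'$ next.

In case (b), rank $x$ before $y$ for $T_z$. For $T_{z'}$, rank $y$ before $z'$, which is possible because $y$ is maximal. In $T$ the first default applied is $z'$ or $y$, since $x<z'$. If it is $y$, then $z$ is next, since $x<z$. This proves the claim.

The set $S=Args(\set{x,y})$ is the same in all three theories, and concludes $E$. Suppose that a context independent assignment is exact for $T_z$ and $T_{z'}$. By Lemma \ref{lem:basic}(2), each $B\ap z$ with $B\in S$ is defeated by a member of $S$ in $T_z$, and each such $B\ap z'$ is defeated by a member of $S$ in $T_{z'}$. By context independence these defeats hold in $T$. So $S$ is stable in $T$ by Lemma \ref{lem:basic}(1), and the assignment is not exact for $T$.

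\medskip
\emph{2. Sufficiency.} We credit each argument with the best use of its own resources. Define $\|A\|_\rho$ like $|A|_\rho$, with value $0$ at facts and the maximum at strict steps, except that
\[
\|B\ap d\|_\rho:=\min_{B'}|B'\ap d|_\rho .
\]
Here $B'$ ranges over the arguments for $Ante(d)$ with $Prem(B')\subseteq Prem(B)$ and $DR(B')\subseteq DR(B)$. By induction, $\|A\|_\rho\leq|A|_\rho$, and $\|A\|_\rho$ is the depth of an argument for $Conc(A)$ that uses only facts and defaults of $A$.

Put $A\prec'B$ iff $\|A\|_\rho>\|B\|_\rho$ for every ranking $\rho$. This is a strict partial order. It compares only depths of arguments built from the facts and defaults of $A$ and $B$, so it is context independent by Lemma \ref{lem:local}. We show that it is exact for every finite PDT satisfying (\ref{eq:cond}).

\emph{2.1 Every $S_\rho$ is stable.} Consider $B\ap d$ with $B\in S_\rho$ and $d\notin R_\rho$. Then $\|B\ap d\|_\rho=|B'\ap d|_\rho$ for some $B'\in S_\rho$. Lemma \ref{lem:reply} gives $A\in S_\rho$ that attacks $B'\ap d$, necessarily on itself, with $\|A\|_\rho\leq|A|_\rho<\|B\ap d\|_\rho$. So $A$ defeats $B\ap d$, and Lemma \ref{lem:basic}(1) applies.

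\emph{2.2 A ranking for each blocked default.} Let $S$ be stable under $\prec'$, and put $R=DR(S)$. The proof of Theorem \ref{thm:rat}(2) applies unchanged to $\prec'$, since it uses only the values at facts and strict steps. So $Conc(S)$ is consistent and contains the consequents of $R$. Hence $S$ attacks no member of $Args(R)$, and $S=Args(R)$ by stability.

Call $d$ \emph{blocked} iff $d\notin R$ and $Ante(d)\in Conc(S)$. Let $d$ be blocked. As the theory is finite, a strict step with redundant premises gives $B_d\in S$ for $Ante(d)$ with $Prem(B_d)=W$ and $DR(B_d)=R$. Some $A\in S$ defeats $B_d\ap d$, necessarily on itself. So $\|A\|_{\sigma_d}\leq\|B_d\ap d\|_{\sigma_d}$ for some ranking $\sigma_d$. Choose $A_d\in S$ with the same conclusion as $A$ and with $|A_d|_{\sigma_d}=\|A\|_{\sigma_d}$. Then
\begin{equation}\label{eq:witness}
|A_d|_{\sigma_d}\leq|B\ap d|_{\sigma_d}\quad\text{for every $B\in S$ concluding $Ante(d)$.}
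\end{equation}

\emph{2.3 One ranking for all blocked defaults.} Let $L$ be the set of defaults with at least two defaults above them, and let $Q=D-L$. By (\ref{eq:cond}), each member of $L$ is comparable with every other default. So $L$ is a chain lying below all of $Q$.

At most one member of $Q$ lies above another member of $Q$. For suppose that $x<z$ and $x'<z'$ within $Q$, with $z\neq z'$. Neither $x$ nor $x'$ has two superiors, so they are distinct and incomparable, contrary to (\ref{eq:cond}). Call this exceptional member $z$, if it exists.

Start from $\sigma_z$ if $z$ exists and is blocked, and from any ranking otherwise. Move the blocked members of $Q$ other than $z$ to the end of $Q$, just before $L$. They lie above no member of $Q$, so the result is a ranking $\rho$.

Now (\ref{eq:witness}) holds with $\rho$ in place of $\sigma_d$ for every blocked $d$. For $d=z$ this follows from Lemma \ref{lem:local}(1), because the order on $R\cup\set{z}$ is unchanged. For every other $d$ it follows from Lemma \ref{lem:transfer}. By Lemma \ref{lem:basic}(1), $S$ is stable in $G_\rho$. By Theorem \ref{thm:rep}, $Conc(S)=E(\rho)$.
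\end{proof}

\subsection{Arbitrary Countable Frameworks}

For infinite theories, giving up locality does not remove the need to restrict the order. We use the following facts from descriptive set theory \cite[Sections 14 and 27.A]{Kechris}. Images of Borel sets under Borel maps between Polish spaces are analytic. The intersection of an analytic set with a closed set is analytic. The set of well-founded trees on $\nat$ is not analytic. Trees have also been used to study the complexity of infinite argumentation frameworks \cite{AS}.

\begin{thm}\label{thm:countable}
There is a countable propositional PDT with two priority levels that has the following property. For no countable argumentation framework, and no map $Conc$ from its arguments to sentences, are the PDL extensions precisely the sets $Conc(S)$ with $S$ stable. The same holds with complete extensions in place of stable ones.
\end{thm}
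\begin{proof}
Let $N$ be the set of finite sequences of natural numbers. A \emph{child} of $s\in N$ extends $s$ by one entry. Take atoms $p_s$, no facts, and the defaults
\[
x_s=(\top\Rightarrow p_s),\qquad y_s=(\top\Rightarrow\neg p_s),\qquad z_t=(p_s\Rightarrow\neg p_t),
\]
for all $s\in N$ and all children $t$ of $s$. Every $z_t$ lies above every $x_s$ and $y_s$, and there are no other priorities. The \emph{trace} of a set $E$ of sentences is $\set{s\mid p_s\in E}$. Let $\mathcal{X}$ consist of the sets $X\subseteq N$ that contain no infinite sequence of successive children. We claim that $\mathcal{X}$ is the set of traces of PDL extensions.

Let $s$ and its child $t$ lie in the trace of $E(\rho)$. All consequents are literals, so both $x_s$ and $x_t$ are applied. If $x_s$ were applied first, then $z_t$ would be active at the stage where $x_t$ is applied. This is impossible because $x_t<z_t$. So the stages of application strictly decrease along successive children, and the trace belongs to $\mathcal{X}$.

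Conversely, let $X\in\mathcal{X}$. Then $X$ has a well-order in which children precede their parents. Rank the defaults in four blocks: all $z_t$; the $y_s$ with $s\notin X$; the $x_s$ with $s\in X$, in that well-order; and the rest. By induction, PDL applies the second and third blocks in order. No $z_t$ is ever active, because when $p_s$ is added, every child $t$ of $s$ already has $p_t$ or $\neg p_t$ established. After these blocks no default is active, and the trace is $X$. This proves the claim.

Now let $\alg$ be countable. The definitions of stable and complete extensions quantify only over $\alg$, so each kind forms a Borel subset of $2^\alg$. The map that sends $S$ to the trace of $Conc(S)$ is Borel, since $s$ is in that trace iff $S$ meets the set of arguments for $p_s$. A representation would therefore make $\mathcal{X}$ analytic in $2^N$. The trees form a closed subset of $2^N$, and the trees in $\mathcal{X}$ are exactly the well-founded ones. So these would form an analytic set, a contradiction.
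\end{proof}

An ASPIC$^+$ theory over a countable language has countably many arguments. So Theorem \ref{thm:countable} applies to it whatever its rules, attacks and preference. The proof uses only traces, so auxiliary symbols do not help either.

\subsection{Summary}

The depth preference is exact on every priority order on which skeletal preferences can always be exact. On finite theories, context independence extends precisely to the orders satisfying (\ref{eq:cond}). On arbitrary countable orders, countable frameworks do not suffice under stable or complete semantics.

\section{Discussion and Conclusion}\label{sec:conc}

We have shown that Brewka's construction applies defaults in order of the ordinal depth of their best arguments. This yields the correspondence sought in \cite{YMR15}, with the same arguments and attacks, for well-ordered theories of any size. Agents who agree on the priorities can decide each defeat from the two arguments before them.

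Several questions remain. We have considered only normal defaults. Theorem \ref{thm:ci} concerns finite theories, and its proof uses finiteness to collect all the facts and accepted defaults in one argument. Our negative results do not cover preferred semantics, whose maximality condition quantifies over sets of arguments and so escapes the proof of Theorem \ref{thm:countable}. It would also be useful to know exactly which countable priority orders always admit some countable representation.

\appendix

\section{Properties of Ordinal Depth}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:local}]
1. By induction on $A$, its depth has the Cantor normal form
\[
|A|_\rho=\omega^{\rho(e_1)}+\cdots+\omega^{\rho(e_k)},\qquad\rho(e_1)\geq\cdots\geq\rho(e_k),
\]
with $k\geq0$ and all $e_i\in DR(A)$. A fact has the empty list. A strict step selects the lexicographically greatest list of its immediate subarguments. Applying $d$ deletes the entries of rank below $\rho(d)$ and appends $d$. These operations, and the lexicographic comparison of two lists, use only the relative ranks of the defaults involved.

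2. Let $<_X$ be a total order that extends $<$ on a finite set $X\subseteq D$. The union of $<$ and $<_X$ has no cycle. Indeed, a cycle would have to visit $X$, and by the transitivity of $<$ its successive visits would give a cycle of $<_X$. An infinite ascending path in the union therefore visits $X$ only finitely often. It would end in an infinite ascending chain of $<$, which does not exist. So the converse of the union extends to a well-order, and this gives the required ranking.

By 1 and 2, whether $A\prec B$ is determined by $A$, $B$ and the total orders that extend $<$ on $DR(A)\cup DR(B)$. This is context independence. Finally, the recursion $|s|_\rho:=\max\set{|s'|_\rho+\omega^{\rho(d)}\mid(d,s')\in s}$ on skeletons satisfies $|sk(A)|_\rho=|A|_\rho$, and rankings do not depend on $W$. So the preference is skeletal.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
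Let $V:=Q\cup\set{e\in L\mid e=d\text{ or }d<e}$. Then $d\in V$. Every ranking places $V$ before $D-V$, and all rankings order the chain $D-V$ alike. For a ranking $\nu$, let $|C|^V_\nu$ be the depth of $C$ computed with weight $0$ in place of $\omega^{\nu(e)}$ for each $e\in V$.

Let $\alpha$ be the least ordinal greater than $\nu(e)$ for all $e\in V$. Let $\pi$ delete from a Cantor normal form the terms with exponent below $\alpha$. The map $\pi$ is weakly increasing, so it commutes with finite maxima. Moreover,
\[
\pi(\gamma+\omega^\beta)=
\begin{cases}
\pi(\gamma)&\text{if }\beta<\alpha,\\
\pi(\gamma)+\omega^\beta&\text{if }\beta\geq\alpha.
\end{cases}
\]
By induction on $C$, it follows that $|C|^V_\nu=\pi(|C|_\nu)$.

Taking $\nu=\sigma$, the hypothesis gives $|A|^V_\sigma\leq|B\ap d|^V_\sigma=|B|^V_\sigma$. As in the proof of Lemma \ref{lem:local}(1), this comparison depends only on the relative ranks in $D-V$. Hence $|A|^V_\rho\leq|B|^V_\rho\leq|B|_\rho$.

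Every $e\in V\cap DR(A)$ has $\rho(e)<\rho(d)$. If $d\in L$, this holds because $d$ is the last member of $V$ and $d\notin DR(A)$. If $d\in Q$, then $V=Q$ and it is assumed. So the terms deleted from $|A|_\rho$ sum to less than $\omega^{\rho(d)}$, and
\[
|A|_\rho<|A|^V_\rho+\omega^{\rho(d)}\leq|B|_\rho+\omega^{\rho(d)}=|B\ap d|_\rho .\qedhere
\]
\end{proof}

\end{document}
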